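# Filter-Independent Measurement Matrix Design for Noise-Resilient Binary Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter studies the recovery of a length-$N$ binary signal from $M$ compressed measurements of its convolution with an $L$-tap filter, $L<N$. Sarangi and Pal solved the noiseless problem with a sampler tailored to a known filter. We make the sampler independent of the filter, and allow bounded noise and unknown taps. If the decoder lacks $d$ taps, then $M\ge L+d$ measurements are necessary and sufficient to recover the filter output for all filters and signals. An explicit sampler attains this with polynomial-time decoding and noise gain $2^{O(L^3N/M)}$. At sufficiently small noise, the binary signal is recovered exactly for every known nonzero filter and almost every unknown filter. For fixed $L$ and $1\ll M\ll N/\log N$, we attain the optimal noise exponent $(1+o(1))N/M$ for all filters known to the decoder. For unknown filters, random samplers attain, with high probability, this exponent for each fixed signal and twice this exponent for all signals at once.**

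***Index Terms*—Binary signals, blind deconvolution, compressed sensing, extreme compression, lattice reduction, measurement matrix design.**

## I. Introduction

Binary compressed sensing asks how few linear measurements determine a vector of zeros and ones. In spike detection, imaging and communication, this vector first passes through a finite impulse response (FIR) filter. The filter may change after the sampler is built, and it may never be known accurately. It is therefore natural to ask for one sampler that serves all filters, and for the largest noise level that such a sampler can tolerate.

Guarantees for convex relaxations [4] need more measurements than the sparsity level. Arithmetic methods can use far fewer [5], [6]. In particular, lattice reduction recovers a fixed integer vector from random measurements with high probability, given about $N^2/M$ bits of precision [7]. For unknown filters, discrete inputs have been exploited without compression [8], and compressive results have sample complexities that grow with the sparsity or subspace dimension of the signal [9], [10]. The theory of unions of subspaces [11], [12] shows that $2L$ generic measurements determine the filter output. It does not provide an efficient search over the exponentially many subspaces that arise here.

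The closest work is that of Sarangi and Pal [1], which builds on [2]. Their Theorem 3 states that, for a known nonzero filter and any $M\ge1$, a sampler computed *from that filter* permits sequential recovery of every binary signal from *noiseless* measurements. They leave open the trade-off between noise, block length and dynamic range. The subsequent work [3] treats noise for a known first-order autoregressive filter under uniform downsampling, using a precomputed table of all binary patterns of a block.

**Our contributions:** We strengthen the guarantee of [1] with samplers that do not depend on the filter.

1. If $d$ taps are unknown, an explicit sampler and a polynomial-time decoder recover the filter output for all filters and signals whenever $M\ge L+d$ (Theorem 3). This threshold is exact. For fixed $L$, the noise exponent has the optimal order $N/M$ throughout $L+d\le M\le N$. A variant for known filters gives a noise-robust form of the $M\ge1$ guarantee of [1].
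2. If the decoder knows the filter, a second explicit sampler attains the optimal exponent $(1+o(1))N/M$, provided $L=o(M)$ and $L\log M=o(N/M)$ (Theorem 4). In this regime, tailoring the sampler to the filter gains nothing to leading order.
3. If no tap is known, $L=o(M)$ and $L^2\log N=o(N/M)$, random samplers recover the filter output with high probability, with exponent $(1+o(1))N/M$ for each fixed signal or $(2+o(1))N/M$ for all signals (Theorem 5). Both guarantees cover all filters. This decoder is polynomial for fixed $L$.

**Notations:** Indices start at $0$, and vectors are padded with zeros when needed. A vector $\mathbf v$ is identified with the polynomial $v(u)=\sum_i v_iu^i$. Logarithms have base $2$, and $0^0=1$.

## II. Extreme Compression With Filter-Independent Samplers and Stable Recovery

Let $1\le L<N$, $1\le M\le N$ and $P=N+L-1$. For $\mathbf x\in\{0,1\}^N$ and $\mathbf h\in\mathbb R^L$, we observe

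$$\mathbf z=\mathbf\Phi\mathbf y+\mathbf e,\qquad \mathbf y=\mathbf h*\mathbf x\in\mathbb R^P,\qquad \|\mathbf e\|_\infty\le\delta. \tag{1}$$

To fix the scale, each of the at most $M$ rows of $\mathbf\Phi$ must have $\ell_1$ norm at most $2$. The taps indexed by a set $U$ of size $d$ are unknown. The decoder receives $\mathbf z$, $\delta>0$, and estimates $\hat h_l$ with $|\hat h_l-h_l|\le\delta$ for $l\notin U$. These inputs are rational, while $\mathbf h$ is an arbitrary real vector. Polynomial time refers to $N$ and the input length.

A scheme has *noise gain* $\Gamma$ if its output always satisfies $\|\hat{\mathbf y}-\mathbf y\|_\infty\le\Gamma\delta$. We call $\log\Gamma$ the noise exponent. We estimate $\mathbf y$ first because an unknown filter can make $\mathbf x$ ambiguous: in $y(u)=(1+u)(1+u^2)$, either factor could be the signal. Lemma 4 will pass from $\mathbf y$ to $\mathbf x$. We begin with two limits that follow from standard counting arguments.

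**Theorem 1:**

(a) If $M<L+d$, then for every $\mathbf\Phi$ there are pairs $(\mathbf h,\mathbf x)$ and $(\mathbf h',\mathbf x')$, with $h_l=h'_l$ for $l\notin U$, that have different filter outputs and equal noiseless measurements.

(b) Let $\mathbf h\ne\mathbf 0$, let $\mathcal X\subseteq\{0,1\}^N$ have at least two elements, and let $\mathbf\Phi$ be any sampler, possibly depending on $\mathbf h$. If $\delta\ge2|\mathcal X|^{-1/M}\|\mathbf h\|_1$, two signals in $\mathcal X$ can produce the same $\mathbf z$. Consequently, a noise gain valid for all filters and at least half of the signals satisfies $\log\Gamma\ge N/M-3$.

*Proof:* (a) Take $x(u)=1$ and $x'(u)=u^L$. Filter pairs that agree outside $U$ form a space of dimension $L+d>M$. Hence some nonzero pair satisfies $\mathbf\Phi(\mathbf h*\mathbf x-\mathbf h'*\mathbf x')=\mathbf 0$. The two outputs have disjoint supports, so they differ.

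(b) As $\mathbf x$ varies, each noiseless measurement stays in an interval of length $2\|\mathbf h\|_1$. Put $\sigma=|\mathcal X|^{1/M}>1$, and cut each interval into $q=\lceil\sigma\rceil-1\ge\sigma/2$ equal parts. Since $q^M<|\mathcal X|$, two signals fall in the same cell. The midpoint of their measurements is within $2\|\mathbf h\|_1/\sigma$ of both. For $h(u)=1$, their outputs differ by $1$ in $\ell_\infty$, so $\Gamma\ge\sigma/4$. ∎

### A. Block-Wise Refinement Decoding and Performance Guarantees

Fix integers $1\le R\le\min(M,2L)$ and $\kappa\ge W$, and set

$$A=2^{2L+3},\quad B=2^{4L+3},\quad W=8LB^{2L},\quad K=W^2\kappa,\quad \epsilon=\frac1{8\cdot4^RK}.$$

Let $D=\lfloor M/R\rfloor$ and $n=\lceil P/D\rceil\le5RN/M$. Block $j$ consists of the indices $jD,\dots,jD+D-1$. The sampler takes $R$ damped moments across the blocks:

$$(\mathbf\Phi\mathbf y)_{m,s}=\sum_{j=0}^{n-1}j^m\epsilon^j\,y_{jD+s},\qquad 0\le m<R,\quad 0\le s<D. \tag{2}$$

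Its rows have $\ell_1$ norm at most $\sum_{j\ge0}(2^R\epsilon)^j\le2$. Define

$$\Gamma_0=12K^2n^R\epsilon^{-n},\qquad\text{so that}\qquad \log\Gamma_0=O\!\left(\frac{RN}{M}\log\kappa\right). \tag{3}$$

The difficulty is that sums of taps can nearly cancel, at scales not known in advance. However, only a few such scales can coexist. Call an integer vector *short* if its Euclidean norm is at most $B$. For a real vector $\boldsymbol\theta$, let $\nu(\boldsymbol\theta)$ be the greatest length of a *chain*, meaning a sequence of short vectors with

$$\langle\mathbf b_1,\boldsymbol\theta\rangle\ne0,\qquad |\langle\mathbf b_{k+1},\boldsymbol\theta\rangle|>\kappa\,|\langle\mathbf b_k,\boldsymbol\theta\rangle|.$$

All lemmas are proved in the Appendix.

**Lemma 1:** If $\boldsymbol\theta\in\mathbb R^k$ and $k\le2L$, then $\nu(\boldsymbol\theta)\le k$.

The decoder keeps an error bound $t_j\ge0$ for each block and has two ways of halving one. The first is interpolation. Given a set $\Pi$ of blocks, scan $j=0,\dots,n-1$ and place $j$ in a set $E$ if $j\in\Pi$ or

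$$t_j>K\max\big(\{\delta\}\cup\{t_o:o\in E,\ o<j\}\big). \tag{4}$$

For $o\in E$, put $p_o(u)=\prod_{o'\in E\setminus\{o\}}(u-o')=\sum_m p_{o,m}u^m$ and $w_o=\epsilon^op_o(o)$. Let $o^*$ maximize $|w_o|t_o$.

**Lemma 2:**

(a) Let $\delta\ge0$, $|E|\le R$ and $\max_jt_j>\Gamma_0\delta$. Then $E\ne\emptyset$ and $t_{o^*}>2\delta$. If moreover $|v_i|\le t_j$ on each block $j$ and $\|\mathbf r-\mathbf\Phi\mathbf v\|_\infty\le\delta$, then for each $s$ the number

$$w_{o^*}^{-1}\sum_mp_{o^*,m}\,r_{m,s} \tag{5}$$

is within $t_{o^*}/2$ of $v_{o^*D+s}$.

(b) If $v_i=\langle\mathbf b_i,\boldsymbol\theta\rangle$ for short vectors $\mathbf b_i$, and $\nu(\boldsymbol\theta)\le R$, then $\|\mathbf v\|_\infty\le\Gamma_0\|\mathbf\Phi\mathbf v\|_\infty$.

The second operation rounds a sample to an integer combination of numbers that are known more accurately. Suppose $\mathbf x\ne\mathbf 0$, and let its *onset* $a$ be the first index with $x_a=1$. Call the indices $a+l$, $l\in U$, *pivots*. Define $g_l=y_{a+l}$ for $l\in U$, and $g_l=h_l$ otherwise. Then $\mathbf g=\mathbf T\mathbf h$, where $\mathbf T$ is a lower triangular $0/1$ matrix with unit diagonal.

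By forward substitution, column $l$ of the integer matrix $\mathbf T^{-1}$ has $\ell_1$ norm at most $2^{L-1-l}$. Setting $\mathbf c_i^T=(x_i,x_{i-1},\dots,x_{i-L+1})\mathbf T^{-1}$ gives

$$y_i=\langle\mathbf c_i,\mathbf g\rangle,\qquad \mathbf c_i\in\mathbb Z^L,\qquad\|\mathbf c_i\|_1\le2^L,\qquad c_{i,l}=0\ \text{ if } a+l>i. \tag{6}$$

If $\mathbf x=\mathbf 0$, take $a=0$ and $\mathbf c_i=\mathbf 0$. Then (6) still holds, and $\mathbf g=\mathbf T\mathbf h$ for a diagonal $0/1$ matrix $\mathbf T$.

**Lemma 3:** There are polynomial-time routines Round and Test with the following properties. Let $t>0$, $\mathbf c\in\mathbb Z^L$, $\|\mathbf c\|_1\le2^L$, $\|\hat{\mathbf g}-\mathbf g\|_\infty\le t$ and $|\beta-\langle\mathbf c,\mathbf g\rangle|\le t$.

(a) The integer vector $\hat{\mathbf c}=\mathrm{Round}(\beta,\hat{\mathbf g},t)$ satisfies $\|\hat{\mathbf c}\|_2\le A$, $\|\hat{\mathbf c}-\mathbf c\|_2\le A$ and $|\langle\hat{\mathbf c}-\mathbf c,\hat{\mathbf g}\rangle|\le At$.

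(b) Suppose $\|\hat{\mathbf g}-\mathbf g\|_\infty\le t/W^2$. If $\mathrm{Test}(\hat{\mathbf g},t)$ passes, then $|\langle\hat{\mathbf c},\hat{\mathbf g}\rangle-\langle\mathbf c,\mathbf g\rangle|\le t/2$. If it fails, some $\mathbf b\in\mathbb Z^L$ with $\|\mathbf b\|_2\le B/L$ satisfies $t/W\le|\langle\mathbf b,\mathbf g\rangle|\le Wt$.

For a block $j$ without pivots, define $\hat{\mathbf g}^{(j)}$ as follows. Its $l$th coordinate is $\hat h_l$ if $l\notin U$. If $l\in U$, it is the current estimate $\hat y_{a+l}$ when that pivot precedes block $j$, and $0$ otherwise.

---

**Algorithm 1: Block-Wise Refinement Decoding.**

**Input:** $\mathbf z$, $\delta$, the estimates $\hat h_l$, and a trial onset $a$.

1. Set $\hat{\mathbf y}\leftarrow\mathbf 0$ and all $t_j\leftarrow\Gamma_0(\|\mathbf z\|_\infty+\delta)$. Let $\Pi$ be the set of blocks containing a pivot.
2. While $\max_jt_j>\Gamma_0\delta$, build $E$ by the scan (4) and take one of the following steps.
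   - If $|E|\le R$, add to block $o^*$ of $\hat{\mathbf y}$ the numbers (5) computed from $\mathbf r=\mathbf z-\mathbf\Phi\hat{\mathbf y}$. Halve $t_{o^*}$.
   - Otherwise, find $j\in E\setminus\Pi$ for which $\mathrm{Test}(\hat{\mathbf g}^{(j)},t_j)$ passes, and abort if there is none. Replace each $\hat y_i$ in block $j$ by $\langle\mathrm{Round}(\hat y_i,\hat{\mathbf g}^{(j)},t_j),\hat{\mathbf g}^{(j)}\rangle$. Halve $t_j$.

**Output:** $\hat{\mathbf y}$.

---

**Theorem 2:** For every trial onset, Algorithm 1 halts in time polynomial in $N$, $\log\kappa$ and the input length. If the onset is correct and $R\ge\nu(\mathbf h)+d$, it returns $\hat{\mathbf y}$ with $\|\hat{\mathbf y}-\mathbf y\|_\infty\le\Gamma_0\delta$.

*Proof:* By Lemma 2(a) and (4), each completed iteration halves some $t_j>2\delta$. There are therefore at most $n\log(\Gamma_0(1+\|\mathbf z\|_\infty/\delta))$ of them. When the entries of $\hat{\mathbf y}$ are kept over a common denominator, each iteration adds only polynomially many bits. This gives the running time.

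Now let the onset be correct. We show that $|\hat y_i-y_i|\le t_j$ on every block $j$ throughout. This holds initially by Lemma 2(b) with $\boldsymbol\theta=\mathbf h$. An interpolation step preserves it by Lemma 2(a) with $\mathbf v=\mathbf y-\hat{\mathbf y}$.

Suppose $|E|>R$, and let $j\in E\setminus\Pi$. Obtain $\mathbf g^{(j)}$ from $\mathbf g$ by zeroing the coordinates whose pivots follow block $j$. By (6), $y_i=\langle\mathbf c_i,\mathbf g^{(j)}\rangle$ on block $j$. All earlier pivot blocks lie in $E$, so (4) gives $\|\hat{\mathbf g}^{(j)}-\mathbf g^{(j)}\|_\infty<t_j/K$. By Lemma 3(b), a rounding step after a passed test preserves the error bounds.

It remains to exclude an abort. If all tests fail, Lemma 3(b) supplies a vector $\mathbf b_j$ for every $j\in E\setminus\Pi$. After its unused coordinates are zeroed,

$$t_j/W\le|\langle\mathbf b_j,\mathbf g\rangle|=|\langle\mathbf T^T\mathbf b_j,\mathbf h\rangle|\le Wt_j.$$

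Each $\mathbf T^T\mathbf b_j$ is short, since $\|\mathbf T\|_2\le L$. By (4), successive values $t_j$ on $E\setminus\Pi$ grow by factors exceeding $W^2\kappa$. These vectors thus form a chain for $\mathbf h$ of length at least $R+1-d>\nu(\mathbf h)$, a contradiction. ∎

### B. Sampler Design With Minimum Sample Complexity

Let $\lambda(\mathbf h)$ be the minimum of $|\langle\mathbf b,\mathbf h\rangle|$ over short $\mathbf b\ne\mathbf 0$. It is positive outside a finite union of hyperplanes.

**Lemma 4:** Given $\Delta>0$ and $\hat{\mathbf y}$ with $\|\hat{\mathbf y}-\mathbf h*\mathbf x\|_\infty\le\Delta$, one can compute $\mathbf x$ in polynomial time in each of the following cases:

(i) All taps are known to within $\Delta$, and $W\Delta\le\|\mathbf h\|_1$.

(ii) $W\Delta\le\lambda(\mathbf h)$, with no knowledge of the taps.

We can now state the counterpart of [1, Theorem 3].

**Theorem 3:**

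(a) Let $M\ge L+d$, $R=L+d$ and $\kappa=W$. The sampler (2) has a deterministic polynomial-time decoder with noise gain

$$\Gamma=7B\Gamma_0^2=2^{O(L^3N/M)},$$

valid for all $\mathbf h\in\mathbb R^L$ and all $\mathbf x\in\{0,1\}^N$. The signal is recovered exactly if $d=0$ and $W\Gamma\delta\le\|\mathbf h\|_1$, and for any $d$ if $W\Gamma\delta\le\lambda(\mathbf h)$.

(b) Let $d=0$, $R=1$, $\kappa\ge W$ and $M\ge1$. For every filter with $\nu(\mathbf h)=1$, every signal is recovered exactly, in time polynomial also in $\log\kappa$, whenever

$$\delta\le\|\mathbf h\|_1/(W\Gamma_0)=2^{-O((N/M)\log\kappa)}\|\mathbf h\|_1.$$

The condition $\nu(\mathbf h)=1$ holds outside a fraction $W/\kappa$ of the cube $[-1,1]^L$. It holds for any given nonzero filter once $\kappa$ is large enough.

*Proof:* (a) Put $\Delta=\Gamma_0\delta$, and run Algorithm 1 for all $N$ onsets. After each run that does not abort, form $\hat{\mathbf g}$ from the tap estimates and all pivots of $\hat{\mathbf y}$. Compute

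$$\hat{\mathbf c}_i=\mathrm{Round}(\hat y_i,\hat{\mathbf g},\Delta),\qquad\tilde y_i=\langle\hat{\mathbf c}_i,\hat{\mathbf g}\rangle.$$

Discard the run if some $\|\hat{\mathbf c}_i\|_2>A$. Among the remaining runs, return the $\tilde{\mathbf y}$ with the least residual $\|\mathbf z-\mathbf\Phi\tilde{\mathbf y}\|_\infty$.

By Lemma 1, Theorem 2 and Lemma 3(a), the correct run survives, with error at most $(A+2^L)\Delta\le B\Delta$. The selected run therefore has residual at most $2B\Delta+\delta\le3B\Delta$.

In the selected run, replace each $\hat h_l$ in $\hat{\mathbf g}$ by $h_l$, keeping the $\hat{\mathbf c}_i$ fixed. This changes $\tilde{\mathbf y}$ into a vector $\mathbf y'$ with $\|\mathbf y'-\tilde{\mathbf y}\|_\infty\le\sqrt LA\delta\le B\delta$. Each entry of $\mathbf y-\mathbf y'$ is the inner product of

$$\boldsymbol\theta=\big(\mathbf h,(\hat g_l)_{l\in U}\big)\in\mathbb R^{L+d}$$

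with an integer vector of norm at most $\sqrt L+A\le B$. Also, $\|\mathbf\Phi(\mathbf y-\mathbf y')\|_\infty\le\delta+3B\Delta+2B\delta\le6B\Delta$. Lemmas 1 and 2(b) now give

$$\|\mathbf y-\tilde{\mathbf y}\|_\infty\le6B\Gamma_0\Delta+B\delta\le\Gamma\delta.$$

The size of $\Gamma$ follows from (3) and $\log W=O(L^2)$. Lemma 4 recovers $\mathbf x$.

(b) There are no pivots, so the onset plays no role, and Theorem 2 and Lemma 4(i) give recovery. A fixed nonzero filter produces finitely many values $\langle\mathbf b,\mathbf h\rangle$ with $\mathbf b$ short, so $\nu(\mathbf h)=1$ for large $\kappa$.

Let $\mathbf h$ be uniform on the cube. For an integer $\mathbf b\ne\mathbf 0$, conditioning on all but one tap shows $\mathbb P(|\langle\mathbf b,\mathbf h\rangle|<\sigma)\le\sigma$. A chain of length two forces $\lambda(\mathbf h)<\sqrt LB/\kappa$. By the union bound, this has probability at most $(3B)^L\sqrt LB/\kappa\le W/\kappa$. ∎

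### C. Sampler Design With Optimal Noise Exponent

We next remove the factor $L^3$. In this subsection, let $n=\lceil P/M\rceil$, and consider the *folding sampler*

$$(\mathbf\Phi\mathbf y)_m=\sum_{j=0}^{n-1}2^{\,j-n}\,y_{jM+m},\qquad0\le m<M. \tag{7}$$

Up to scale, it reduces $y(u)$ modulo $u^M-2$. The filter can suppress only $L-1$ of the resulting frequencies. We compensate for them with an algebraic norm bound, an idea used in lattice codes for fading channels [16] and in integer sensing [5].

**Theorem 4:** Let $d=0$, and let $Q\ge L$ divide $M$. For an absolute constant $C$, the sampler (7) has a deterministic polynomial-time decoder that recovers every $\mathbf x$, for every $\mathbf h\ne\mathbf 0$, whenever

$$\log\frac{\|\mathbf h\|_1}{\delta}\ \ge\ \frac{Q}{Q-L+1}\left(\frac NM+CQ\right)+CL\log(2M). \tag{8}$$

In particular, if $L=o(M)$ and $L\log M=o(N/M)$, a folding sampler with at most $M$ rows tolerates noise $2^{-(1+o(1))N/M}\|\mathbf h\|_1$. By Theorem 1(b), this exponent is optimal for every nonzero filter, even among filter-dependent samplers.

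*Proof:* Replacing $\mathbf h$ by $\hat{\mathbf h}$ multiplies the noise bound by at most $L+1$ and, under (8), reduces $\|\mathbf h\|_1$ by at most half. After enlarging $C$, we may thus assume that $\mathbf h$ is known exactly.

For each root $\omega$ of $u^M-2$, we have $1\le|\omega|^m\le2$ for $0\le m\le M$, and hence

$$|2^nz(\omega)-h(\omega)x(\omega)|\le2^{n+1}M\delta.$$

Distinct roots are at least $4/M$ apart. The Lagrange polynomials on any $L$ roots therefore have coefficient $\ell_1$ norms at most $M^{L-1}$. Interpolating $h$ shows that any $L$ roots include one with $|h(\omega)|\ge M^{-L}\|\mathbf h\|_1$. So, at all but $L-1$ identifiable roots, the decoder knows $x(\omega)$ to within

$$\Delta=2^{n+1}M^{L+1}\delta/\|\mathbf h\|_1.$$

Put $G=M/Q$ and write $x(u)=\sum_{s<G}u^sx^{(s)}(u^G)$. For each root $\vartheta$ of $u^Q-2$,

$$x^{(s)}(\vartheta)=\frac1G\sum_{\omega^G=\vartheta}\omega^{-s}x(\omega).$$

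Each lost $\omega$ affects one $\vartheta$. Thus the decoder has estimates $f_\vartheta$ of $x^{(s)}(\vartheta)$, accurate to $\Delta$, on a set $S$ of $Q-L+1$ roots.

Fix $s$, and let $\xi=x^{(s)}\bmod(u^Q-2)$. Its coefficients $\xi_k=\sum_{j<n}2^jx_{s+Gk+jM}$ lie in $[0,2^n)$, and their binary digits are the entries of $x^{(s)}$. Consider the rank-$Q$ lattice

$$\Big\{\big(2^{-n}\boldsymbol\eta,\ (\eta(\vartheta)/\Delta)_{\vartheta\in S}\big):\boldsymbol\eta\in\mathbb Z^Q\Big\}$$

and the target $(\mathbf 0,(f_\vartheta/\Delta)_{\vartheta\in S})$. The point given by $\boldsymbol\xi$ is within $\sqrt{2Q}$ of the target. Babai's algorithm (see the Appendix) returns $\hat{\boldsymbol\xi}$ whose point is within $2^{Q/2}\sqrt{2Q}$ of it. Hence $\eta=\hat\xi-\xi$ satisfies $|\eta(\vartheta)|\le2^{O(Q)}\Delta$ on $S$, and $|\eta(\vartheta)|\le2^{n+O(Q)}$ at the other $L-1$ roots. It follows that

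$$\prod_{\vartheta^Q=2}|\eta(\vartheta)|\le2^{\,nQ+O(Q^2)}\left(\frac{2M^{L+1}\delta}{\|\mathbf h\|_1}\right)^{Q-L+1}<1,$$

by (8) and $n\le N/M+2$.

The product is the absolute value of an integer resultant, so it is zero. Since $u^Q-2$ is irreducible by Eisenstein's criterion and $\deg\eta<Q$, we get $\eta=0$. Repeating this for all $s$ recovers $\mathbf x$. Computing with polynomially many bits of the roots changes only the constants in these estimates.

For the last assertion, take $Q=\lceil\sqrt{L\min(M,N/M)}\,\rceil$ and use $Q\lfloor M/Q\rfloor=(1-o(1))M$ rows. ∎

When the filter is unknown, $L$ more rows give a short list of candidates for it, and random rows reject the false ones.

**Theorem 5:** Let $d=L$, fix $\alpha\in[0,1]$, and let $N\to\infty$ with $L=o(M)$ and $L^2\log N=o(N/M)$. There is a random sampler, whose law depends only on $N,M,L,\alpha$, and a decoder whose running time is $N^{O(L^2)}$ times a polynomial in the input length, with the following property. For any set $\mathcal X$ of at most $2^{\alpha N}$ signals fixed before the draw, with probability at least $1-2^{-N/M}$,

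$$\|\hat{\mathbf y}-\mathbf y\|_\infty\le2^{(1+\alpha+o(1))N/M}\,\delta$$

holds simultaneously for all $\mathbf x\in\mathcal X$, $\mathbf h\in\mathbb R^L$, $\delta>0$ and admissible $\mathbf e$.

*Proof:* Put $M'=\lfloor(M-7L-2)/(1+\alpha)\rfloor$. We stack three matrices, with at most $M$ rows in total, each row of $\ell_1$ norm at most $1$.

- $\mathbf\Phi_1$ has entries $P^{-L}\binom im$, for $0\le m<L$ and $0\le i<P$.
- $\mathbf\Phi_2$ is a folding sampler with at most $M'$ rows. By Theorem 4, it tolerates noise $\tau\|\mathbf h\|_1$ for a power of two $\tau=2^{-(1+o(1))N/M'}$, which we take to be at most $2^{-N/M'}$.
- $\mathbf\Phi_3$ has $M_3=\lceil\alpha M'\rceil+6L+1$ rows. Its entries are independent and uniform on $[-1/P,1/P]$, rounded toward zero to multiples of $\tau/(4P^2)$.

*Decoder.* The vector $P^L\mathbf\Phi_1\mathbf y$ lists the coefficients of $h(1+u)\mu(u)\bmod u^L$, where $\mu(u)=x(1+u)\bmod u^L$. For $\mathbf x\ne\mathbf 0$, the coefficients of $\mu$ are integers in $[0,P^L]$, and $\mu_0\ge1$. The map $\mathbf h\mapsto P^L\mathbf\Phi_1\mathbf y$ has an integer matrix with determinant $\mu_0^L$ and entries at most $(2P)^L$. By Cramer's rule, for an integer $\Lambda=P^{O(L^2)}$ with $\Lambda\ge P$,

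$$\|\mathbf h\|_1\le\Lambda\|\mathbf\Phi_1(\mathbf h*\mathbf x)\|_\infty. \tag{9}$$

If $\mathbf x=\mathbf 0$, we may take $\mathbf h=\mathbf 0$, so (9) still holds.

The decoder tries all $P^{O(L^2)}$ possible $\mu$. For each, it solves the first $L$ measurements for a filter estimate, and runs the decoder of Theorem 4 with noise bound $\Lambda\delta$. If this yields a binary $\mathbf x'$, a linear program seeks $\mathbf h'$ with $\|\mathbf z-\mathbf\Phi(\mathbf h'*\mathbf x')\|_\infty\le\delta$. The decoder returns the first $\mathbf y'=\mathbf h'*\mathbf x'$ found, or $\mathbf 0$ if there is none.

By (9), the true $\mu$ gives a filter estimate accurate to $\Lambda\delta$. Some candidate is therefore accepted if $\Lambda\delta\le\tau\|\mathbf h\|_1$. If none is accepted, the error is at most $\|\mathbf h\|_1<\Lambda\delta/\tau$.

*Counting competitors.* An accepted candidate satisfies $\|\mathbf\Phi(\mathbf y-\mathbf y')\|_\infty\le2\delta$, so (9) gives $\|\mathbf h\|_1\le\Lambda(\|\mathbf h'\|_1+2\delta)$. If $\|\mathbf h'\|_1\le4\delta/\tau$, the error is at most $\|\mathbf h\|_1+\|\mathbf h'\|_1\le10\Lambda\delta/\tau$.

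Otherwise, rescale both filters so that $\|\mathbf h'\|_1=1$. Then $\|\mathbf h\|_1\le2\Lambda$ and $\|\mathbf\Phi_2(\mathbf h*\mathbf x-\mathbf h'*\mathbf x')\|_\infty\le\tau/2$. Round their taps toward zero to multiples of $\tau/(2L)$, obtaining $\bar{\mathbf h}$ and $\bar{\mathbf h}'$. Given the measurements $\mathbf\Phi_2(\bar{\mathbf h}*\mathbf x)$, the estimate $\bar{\mathbf h}'$ and the noise bound $\tau$, the decoder of Theorem 4 must return $\mathbf x'$. Thus $\mathbf x'$ is determined by $(\mathbf x,\bar{\mathbf h},\bar{\mathbf h}')$. Consequently, $\mathbf y-\mathbf y'$ lies in one of at most $|\mathcal X|(9L\Lambda/\tau)^{2L}$ subspaces of dimension at most $2L$. This family does not depend on $\mathbf\Phi_3$.

*Separating competitors.* Consider $\mathbf\Phi_3$ before rounding, and put $\sigma=\tau/(2P)$. The $\ell_\infty$ unit sphere of each subspace has a $\sigma$-net of size at most $(3/\sigma)^{2L}$. For a net point $\mathbf v$, conditioning on all columns except one where $|v_i|=1$ gives $\mathbb P(\|\mathbf\Phi_3\mathbf v\|_\infty\le2\sigma)\le\tau^{M_3}$. Our hypotheses imply $54L\Lambda P\le1/\tau$ for large $N$. The probability that this event occurs for some net point is then at most

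$$|\mathcal X|\left(\frac{54L\Lambda P}{\tau^2}\right)^{2L}\tau^{M_3}\le2^{\alpha N}\tau^{M_3-6L}\le\tau\le2^{-N/M}.$$

Otherwise, $\|\mathbf\Phi_3\mathbf v\|_\infty\ge\sigma\|\mathbf v\|_\infty$ on all the subspaces, and rounding loses at most half of this bound. In the original scale, $\|\mathbf y-\mathbf y'\|_\infty\le8P\delta/\tau$. In every case the noise gain is at most $10\Lambda/\tau=2^{(1+\alpha+o(1))N/M}$. ∎

### D. Remarks on Noise Resilience and Optimality

In Theorem 5, $\alpha=1$ covers all signals. With $\alpha=0$, averaging gives one sampler that serves all filters and all but a fraction $2^{-N/M}$ of the signals. Its exponent is optimal by Theorem 1(b). In both cases, Lemma 4(ii) recovers $\mathbf x$ when $W\Gamma\delta\le\lambda(\mathbf h)$.

For $M\ge L$, the folding sampler has one nonzero entry per column, and the ratio of its largest to its smallest nonzero entry is at most $2^{N/M+1}$. In the regime of Theorem 4, the block length $N/M$ thus governs both the dynamic range and the optimal noise tolerance.

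The decoders here are slower than the $O(N)$-operation decoder of [1], and the constants in (2) are large. The results are theoretical, and no simulations are reported.

## III. Conclusion

A sampler for binary convolutional measurements need not depend on the filter. With $d$ unknown taps, exactly $L+d$ measurements are needed to recover the filter output in all cases, and polynomial-time decoding attains this number. For fixed $L$ and $1\ll M\ll N/\log N$, the optimal noise exponent is $(1+o(1))N/M$ when the decoder knows the filter. Two questions remain open. For unknown filters and all signals, the optimal leading constant in this regime is only shown to lie between $1$ and $2$. Near $M=L+d$, the best dependence of the exponent on $L$ is not determined.

## Appendix
## Proofs of Lemmas 1–4

We use the following facts about a rational lattice of rank $k$.

- The LLL algorithm [13] computes in polynomial time a basis $\mathbf v_1,\dots,\mathbf v_k$ whose Gram–Schmidt vectors satisfy $\|\mathbf v_s\|_2^2\le2^{r-1}\|\mathbf v_r^*\|_2^2$ for $s\le r$.
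- Babai's algorithm [14] finds in polynomial time a lattice point whose distance to a given target is at most $2^{k/2}$ times the minimum.

Cramer's rule and Hadamard's inequality also give:

(F) If a short vector in $\mathbb Z^k$ is a linear combination of linearly independent short vectors, its coefficients have magnitude at most $B^k$.

*Proof of Lemma 1:* Suppose a chain is linearly dependent, and let $\mathbf b_r$ be its first vector in the span of its predecessors. By (F),

$$|\langle\mathbf b_r,\boldsymbol\theta\rangle|\le kB^k|\langle\mathbf b_{r-1},\boldsymbol\theta\rangle|\le\kappa|\langle\mathbf b_{r-1},\boldsymbol\theta\rangle|,$$

a contradiction. Every chain is thus linearly independent. ∎

*Proof of Lemma 2:* (a) By (4), every $j\notin E$ has either $t_j\le K\delta$, or $t_j\le Kt_o$ for some earlier $o\in E$. Since $\max_jt_j>\Gamma_0\delta$, some $o\in E$ has $t_o>\Gamma_0\delta/K$. As $\epsilon^n\le|w_o|\le n^R$, we obtain

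$$Z:=|w_{o^*}|t_{o^*}>12Kn^R\delta,\qquad t_{o^*}>2\delta.$$

Write $p=p_{o^*}$. It has degree less than $R$ and vanishes on $E\setminus\{o^*\}$, so

$$\sum_mp_{o^*,m}(\mathbf\Phi\mathbf v)_{m,s}=w_{o^*}v_{o^*D+s}+\sum_{j\notin E}p(j)\epsilon^jv_{jD+s}. \tag{10}$$

For $o\in E$ and $k\ge1$, we claim that $|p(o+k)|\le(1+k)^{R-1}|p_o(o)|$. Indeed, each $o'\in E\setminus\{o,o^*\}$ contributes a factor $|o+k-o'|\le(1+k)|o-o'|$. If $o\ne o^*$, the remaining factor is $k\le(1+k)|o-o^*|$.

Hence a block $j=o+k$ with $t_j\le Kt_o$ contributes at most $K(2^R\epsilon)^k|w_o|t_o\le K(2^R\epsilon)^kZ$ to the last sum in (10). Summing over $o$ and $k$ gives at most $RK2^{R+1}\epsilon Z\le Z/4$.

The blocks with $t_j\le K\delta$ contribute at most $2Kn^R\delta$. The coefficients of $p$ have $\ell_1$ norm at most $n^R$, so replacing $\mathbf\Phi\mathbf v$ by $\mathbf r$ adds at most $n^R\delta$. These two errors total less than $Z/4$. Dividing by $|w_{o^*}|$ proves (a).

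(b) Take $\Pi=\emptyset$, $\mathbf r=\mathbf 0$ and $\delta=\|\mathbf\Phi\mathbf v\|_\infty$, and let $t_j$ be the largest $|v_i|$ in block $j$. By (4), the maximizing entries in the blocks of $E$ give a chain, so $|E|\le R$. If $\|\mathbf v\|_\infty>\Gamma_0\delta$, part (a) yields $0<t_{o^*}\le t_{o^*}/2$, which is impossible. ∎

*Proof of Lemma 3:* We use the lattice $\{(\mathbf b,\langle\mathbf b,\hat{\mathbf g}\rangle/t):\mathbf b\in\mathbb Z^L\}$, which is standard in integer relation detection [13], [15].

(a) Round applies Babai's algorithm to the target $(\mathbf 0,\beta/t)$. The point given by $\mathbf c$ is within $2^L+(2^L+1)\le3\cdot2^L$ of the target. The returned point is therefore within $3\cdot2^{3L/2}$ of the target, and within $6\cdot2^{3L/2}\le A$ of the point given by $\mathbf c$. All three bounds follow.

(b) Test computes an LLL basis $\mathbf v_s=(\mathbf b_s,\langle\mathbf b_s,\hat{\mathbf g}\rangle/t)$. Let $r$ be the largest index with $\|\mathbf v_r^*\|_2\le A$, or $0$ if there is none. A lattice vector whose last nonzero basis coefficient has index $s$ has norm at least $\|\mathbf v_s^*\|_2$. So every lattice vector of norm at most $A$ lies in the span of $\mathbf v_1,\dots,\mathbf v_r$. These basis vectors have norm at most $2^{L/2}A\le B/L$. The test passes if $|\langle\mathbf b_s,\hat{\mathbf g}\rangle|\le2t/W$ for all $s\le r$.

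If it passes, (F) gives $|\langle\hat{\mathbf c}-\mathbf c,\hat{\mathbf g}\rangle|\le2LB^Lt/W\le t/4$. Adding $|\langle\mathbf c,\hat{\mathbf g}-\mathbf g\rangle|\le2^Lt/W^2\le t/4$ proves the first claim. If it fails, some $s\le r$ has $2t/W<|\langle\mathbf b_s,\hat{\mathbf g}\rangle|\le Bt$. Since $|\langle\mathbf b_s,\hat{\mathbf g}-\mathbf g\rangle|\le Bt/W^2\le t/W$, the second claim follows. ∎

*Proof of Lemma 4:* (i) We use sequential thresholding, as in [1]. The hypotheses give $\|\hat{\mathbf y}-\hat{\mathbf h}*\mathbf x\|_\infty\le2L\Delta$ and $\|\hat{\mathbf h}\|_1\ge W\Delta/2$. The Lagrange polynomials on the nodes $k/(4L)$, $0\le k<L$, have coefficient $\ell_1$ norms at most $(5L)^{L-1}$. Some node $\rho$ therefore satisfies $|\hat h(\rho)|\ge(5L)^{-L}\|\hat{\mathbf h}\|_1>8L\Delta$.

Suppose $x_0,\dots,x_{k-1}$ are known, and subtract their convolution with $\hat{\mathbf h}$ from $\hat{\mathbf y}$ to get $\mathbf r$. The number $\hat h(\rho)^{-1}\sum_{i\ge k}r_i\rho^{i-k}$ differs by less than $1/3$ from $\sum_{i\ge k}x_i\rho^{i-k}\in[x_k,x_k+1/3]$. It exceeds $2/3$ exactly when $x_k=1$.

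(ii) We have $|h_0|\ge\lambda(\mathbf h)>2\Delta$. The onset is thus the first index with $|\hat y_i|>\Delta$, and $\mathbf x=\mathbf 0$ if there is none. Otherwise use (6) with all taps treated as unknown. Set $\hat g_l=\hat y_{a+l}$ and $\hat{\mathbf c}_i=\mathrm{Round}(\hat y_i,\hat{\mathbf g},\Delta)$. By Lemma 3(a), $\mathbf T^T(\hat{\mathbf c}_i-\mathbf c_i)$ is short, and

$$|\langle\mathbf T^T(\hat{\mathbf c}_i-\mathbf c_i),\mathbf h\rangle|=|\langle\hat{\mathbf c}_i-\mathbf c_i,\mathbf g\rangle|\le(1+\sqrt L)A\Delta<\lambda(\mathbf h).$$

Since $\mathbf T$ is invertible, $\hat{\mathbf c}_i=\mathbf c_i$. The last column of $\mathbf T^{-1}$ is the last coordinate vector, so $c_{i,L-1}=x_{i-L+1}$. This reveals $\mathbf x$. ∎
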